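# Wires, sheets and fractals in the Free Material Design problem for the stationary heat equation on non-convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the conductivity tensors that minimize the thermal compliance for a balanced integrable heat source in a bounded Lipschitz domain $\Omega\subset\mathbb R^N$, not assumed convex. Each is the sum of a bulk part and a part carried by the boundary and by certain chords. The bulk part is common to all minimizers and satisfies $L^q$ estimates with sharp exponents. In the plane the other part is a network of wires. In three-dimensional polyhedra it consists of sheets and finitely many wires. Examples with smooth sources show that fractal parts occur in smooth domains for $N\ge3$ and in polyhedra for $N\ge4$.

## 1 Introduction

### 1.1 Background and an informal statement of results

In the Free Material Design problem one distributes a conducting material of arbitrary anisotropy in a domain $\Omega$, at a prescribed total trace, so that the thermal compliance is as small as possible. Lewiński, Rybka and Zatorska-Goldstein [13, Theorem 3.1] proved, without assuming convexity of $\Omega$, that there is an optimal tensor proportional to $\sigma\otimes\sigma\,\mu$, where $\sigma\mu$ is a heat flux of least total variation. Their theorem does not describe the measure $\mu$. In the remark following it they ask whether $\mu$ fits the theory of low dimensional structures of [15], where conductors are glued from manifolds of various dimensions. We study this question for integrable sources and an insulated boundary.

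The measure $\mu$ is a Monge–Kantorovich transport density. This link with optimal design was developed by Bouchitté and Buttazzo [4], and for anisotropic materials in [2, 3]. If $\Omega$ is convex and the source is integrable, then $\mu$ is unique and absolutely continuous [1, 10], and it inherits the $L^q$ summability of the source [7, 8, 16]. Estimates in non-convex domains are known under a Dirichlet condition [9], where heat stops at the boundary.

An insulated non-convex boundary acts as an obstacle, along which heat paths bend, merge and branch. An explicit example with a circular obstacle, in which a two-dimensional part coexists with wires, appears in [4]; see also the computations in [19]. Cavalletti [6] constructed optimal transport maps around a smooth convex obstacle. We know of no general description of $\mu$ in the presence of obstacles.

Our main result, Theorem 3.1, gives such a description for every optimal tensor. Together with the examples, it determines the dimensions in which optimal conductors must consist of rectifiable pieces.

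### 1.2 Statement of the problem and the results

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with Lipschitz boundary, and let $\Lambda_0>0$. For a source $Q$ and a measure $C$ on $\overline\Omega$ with values in the nonnegative symmetric matrices, put
$$J(C)=\sup_{v\in\mathcal D(\mathbb R^N)}\big(2\langle Q,v\rangle-\langle C,\nabla v\otimes\nabla v\rangle\big),\qquad Y=\inf_{\operatorname{tr}C(\overline\Omega)\le\Lambda_0}J(C).\tag{1.1}$$
The minimizers are the *optimal tensors*. Set
$$\|Q\|_1=\sup\{\langle Q,v\rangle:\ v\in\mathcal D(\mathbb R^N),\ |\nabla v|\le1\text{ on }\overline\Omega\}.$$
Let $\Sigma_Q$ be the set of vector measures $p$ on $\overline\Omega$ with $-\operatorname{div}p=Q$ in $\mathbb R^N$. If $\|Q\|_1<\infty$, the Hahn–Banach theorem gives $\|Q\|_1=\min_{p\in\Sigma_Q}|p|(\overline\Omega)$. The minimizers here are the *optimal fluxes*. Unless stated otherwise,
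$$Q=f\mathcal L^N,\qquad 0\ne f\in L^1(\Omega),\qquad\int_\Omega f\,dx=0.\tag{1.2}$$

A *bridge* is an open segment in $\Omega$, with both ends on $\partial\Omega$, that can be prolonged beyond both ends to a shortest path in $\overline\Omega$. Bridges depend only on the domain. Under (1.2) we prove that every optimal tensor has the form
$$\hat C=\frac{\Lambda_0}{\|Q\|_1}\,\sigma\otimes\sigma\,(\rho\mathcal L^N+\nu),\qquad|\sigma|=1,\quad\rho\ge0,\quad\nu\ge0,\tag{1.3}$$
where $\nu$ lives on $\partial\Omega$ and on bridges. Moreover:

- The function $\rho$ is the same for all optimal tensors. If $f\in L^q$, then $\rho\in L^q_{\rm loc}(\Omega)$, and $\rho\in L^q(\Omega)$ when $q<N/(N-1)$. This exponent is sharp.
- If $N=2$, then $\nu$ has a bounded density with respect to length on $\partial\Omega$ and on countably many bridges. One number per bridge determines $\hat C$.
- If $\Omega$ is a polyhedron in $\mathbb R^3$, then $\nu$ consists of ruled sheets and finitely many straight wires.

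Call a measure *stratified* if it equals $\sum_{k=0}^N\mu_k$, where $\mu_k\ll\mathcal H^k$ is concentrated on a countably $k$-rectifiable set. This is a measure-theoretic version of the structures of [15]: it allows densities and asks for no smoothness. The table answers the question whether $\operatorname{tr}\hat C$ is stratified for all domains of a class, all sources (1.2) and all optimal tensors.

| | $N=2$ | $N=3$ | $N\ge4$ |
|---|---|---|---|
| Lipschitz polyhedra | yes | yes | no |
| smooth domains, or Lipschitz domains | yes | no | no |

The counterexamples have $f\in C_c^\infty(\Omega)$. In the one with a smooth domain, no optimal tensor is stratified.

The proof splits an optimal flux into shortest paths. Their first and last straight pieces produce $\rho$, which can be computed ray by ray. The remaining pieces are controlled by the geometry of $\partial\Omega$. Section 2 collects the tools, Section 3 contains the results and Section 4 the examples.

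#### Notation

- $D=\operatorname{diam}\Omega$, $\delta(x)=\operatorname{dist}(x,\partial\Omega)$ and $N'=N/(N-1)$.
- $d$ is the geodesic distance in $\overline\Omega$, and $\mathrm{Lip}_1$ is the set of functions that are $1$-Lipschitz for $d$.
- Curves are parametrized by arc length unless another parameter is given.

## 2 Auxiliary results

### 2.1 Decomposition of a flux into curves

Since $\partial\Omega$ is Lipschitz, there is a smooth field $X$ such that $\mathrm{id}+\varepsilon X$ maps $\overline\Omega$ into $\Omega$ for small $\varepsilon>0$. Composing with this map and mollifying gives two standard facts. First, $\mathrm{Lip}_1$ consists of the continuous functions on $\overline\Omega$ that are locally Lipschitz in $\Omega$ with $|\nabla v|\le1$ a.e. Second, $\|Q\|_1=\max_{v\in\mathrm{Lip}_1}\int fv\,dx$.

We fix a maximizer $u$. A nonconstant curve in $\overline\Omega$ is *calibrated* if $u$ increases along it at unit rate. Calibrated curves are shortest paths, so they are locally straight in $\Omega$. A concatenation of calibrated curves is calibrated.

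**Proposition 2.1** (Smirnov [18]; see also [14]). *Let $p$ and $Q=-\operatorname{div}p$ be finite measures. Suppose that no divergence-free $p_0\neq0$ satisfies $|p|=|p_0|+|p-p_0|$. Then there is a finite positive measure $\Pi$ on simple rectifiable curves such that*
$$p=\int\dot\gamma\,\mathcal H^1\llcorner\gamma\;d\Pi(\gamma),\qquad|p|=\int\mathcal H^1\llcorner\gamma\;d\Pi(\gamma),\tag{2.1}$$
*and the initial and terminal points have laws $Q^-$ and $Q^+$.*

This applies to every optimal flux. Then the length of $\gamma$ and the increment of $u$ along $\gamma$ both have integral $\|Q\|_1$, so $\Pi$-a.e. curve is calibrated. Conversely, suppose that $\Pi$ has these laws and is concentrated on curves calibrated by one function in $\mathrm{Lip}_1$. The same computation shows that the first formula in (2.1) defines an optimal flux and that the second formula holds.

### 2.2 Coordinates along rays

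A *ray* is a maximal open calibrated segment contained in $\Omega$. Let $T$ be the union of the rays. The next statement is classical for convex domains [5, 10, 12]. We include a local proof; the use of Whitney's theorem follows Klartag [12].

**Proposition 2.2.** *The function $u$ is differentiable on $T$, and $\sigma=\nabla u$ is the direction of the ray. The rays are disjoint, and their ends form a Lebesgue null set. There is a Borel set $Z$, contained in countably many hyperplanes, that meets each ray exactly once. Write the ray through $z\in Z$ as*
$$R_z=\{\Phi(z,t):a(z)<t<b(z)\},\qquad\Phi(z,t)=z+t\sigma(z).$$
*Then for Borel $\psi\ge0$,*
$$\int_T\psi\,dx=\int_Z\int_{a(z)}^{b(z)}\psi(\Phi(z,t))\,h_z(t)\,dt\,d\mathcal H^{N-1}(z).\tag{2.2}$$
*For a.e. $z$, the function $h_z$ is a polynomial, and $h_z^{1/(N-1)}$ is positive and concave on $(a(z),b(z))$.*

*Proof.* Let $T_k$ be the compact set of $x\in\Omega$ such that $\delta(x)\ge3/k$ and $u(x+e/k)-u(x-e/k)=2/k$ for some unit vector $e$. Then $T=\bigcup_kT_k$. Comparison with the values at $x\pm e/k$ gives
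$$|u(x+y)-u(x)-e\cdot y|\le\tfrac k2|y|^2,\qquad|y|<3/k.$$
Thus $e=\nabla u(x)$, and the rays are disjoint. For $x,x'\in T_k$ with $|x-x'|\le1/k$, comparing the two expansions on $B(x',|x-x'|)$ gives $|\sigma(x)-\sigma(x')|\le3k|x-x'|$.

By Whitney's extension theorem, $\sigma=\nabla U_k$ on $T_k$ for some $U_k\in C^{1,1}(\mathbb R^N)$. At a.e. point of $T_k$ the symmetric matrix $S=\nabla^2U_k$ exists and satisfies $S\sigma=0$, because $|\sigma|=1$ on $T_k$.

By Fubini's theorem, we can choose hyperplanes $H_j=\{x\cdot n_j=c_j\}$, dense in each coordinate direction, on which this holds $\mathcal H^{N-1}$-a.e. for all $k$. On each ray select its intersection with the first $H_j$ that it crosses transversally. Let $Z_j$ be the set of points so selected on $H_j$, and let $Z=\bigcup_jZ_j$. These sets are Borel, since $\sigma$ and the distances to the ends of the ray are Borel functions on $T$.

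On $(Z_j\cap T_k)\times\mathbb R$ the map $\Phi$ agrees with the locally Lipschitz map $z+t\nabla U_k(z)$. The ends of the rays are images of the graphs of $a$ and $b$, so they form a null set. The area formula gives (2.2), with Jacobian equal to the absolute value of
$$h_z(t)=|\sigma\cdot n_j|\det(I+tS)=|\sigma\cdot n_j|\prod_{i=1}^{N-1}(1+t\kappa_i).$$
Here the $\kappa_i$ are the eigenvalues of $S(z)$ on $\sigma^\perp$.

It remains to see that no factor vanishes on $(a,b)$. Given $m\in\mathbb N$ and a compact rational interval $I$, let $E$ be the set of $z\in Z_j\cap T_k$ with $\Phi(z,I)\subset R_z\cap T_m$. On $\Phi(E\times I)$ the inverse of $\Phi$ is
$$t=\frac{x\cdot n_j-c_j}{\sigma(x)\cdot n_j},\qquad z=x-t\sigma(x),$$
and it is locally Lipschitz. Hence $h_z\neq0$ in the interior of $I$ at a.e. density point $z$ of $E$. There are countably many pairs $(m,I)$, so for a.e. $z$ all factors are positive on $(a,b)$. Finally, a geometric mean of positive affine functions is concave. ∎

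## 3 Main results

We first identify all optimal tensors. For sources that are measures this is essentially known [2, 3], and the sufficiency part is the computation in [13].

**Proposition 3.1.** *Let $Q$ be any distribution with $0<\|Q\|_1<\infty$. Then $Y=\|Q\|_1^2/\Lambda_0$. The optimal tensors are exactly the measures $\frac{\Lambda_0}{\|Q\|_1}\sigma\otimes\sigma\,|p|$, where $p=\sigma|p|$ is an optimal flux.*

*Proof.* For such a tensor, put $s=\sigma\cdot\nabla v$. The expression maximized in (1.1) is
$$\int\Big(2s-\frac{\Lambda_0}{\|Q\|_1}s^2\Big)\,d|p|\le\frac{\|Q\|_1^2}{\Lambda_0}.$$

Conversely, let $C=Am$ be admissible, with $m=\operatorname{tr}C$ and $J(C)<\infty$. Scaling $v$ gives $\langle Q,v\rangle^2\le J(C)\int|A^{1/2}\nabla v|^2dm$. By the Riesz theorem there is $\xi$ with $\int|\xi|^2dm\le J(C)$ and $p:=A^{1/2}\xi\,m\in\Sigma_Q$. Hence
$$\|Q\|_1\le\int|A^{1/2}\xi|\,dm\le\int|\xi|\,dm\le\sqrt{\Lambda_0J(C)}.$$
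This gives the value of $Y$. If $C$ is optimal, equality holds throughout. Then $p$ is optimal, $|\xi|=\|Q\|_1/\Lambda_0$ and $A\xi=\xi$. As $\operatorname{tr}A=1$, we get $A=\sigma\otimes\sigma$ with $\sigma=\xi/|\xi|$, and $|p|=\|Q\|_1m/\Lambda_0$. ∎

We return to (1.2) and define the bulk density. For a.e. $z\in Z$ put
$$F_z(t)=\int_{a(z)}^tf(\Phi(z,s))h_z(s)\,ds,\qquad M(z)=\max_{[a(z),b(z)]}F_z,$$
and set
$$\rho(\Phi(z,t))=\frac{M(z)-F_z(t)}{h_z(t)},\qquad\rho=0\ \text{ outside }T.\tag{3.1}$$
This definition involves no choice of a flux. A ray is a *transit ray* if both its ends lie on $\partial\Omega$ and it can be prolonged beyond both to a calibrated curve. Transit rays are bridges.

**Proposition 3.2.** *For every optimal flux $p$ there is a measure $\lambda\geq0$, concentrated on the $z$ for which $R_z$ is a transit ray, such that*
$$|p|\llcorner\Omega=\rho\mathcal L^N+\int_Z\mathcal H^1\llcorner R_z\,d\lambda(z).$$
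*For a.e. $z$, the function $M(z)-F_z$ vanishes at each end of $R_z$ that lies in $\Omega$.*

*Proof.* Take $\Pi$ as in (2.1). For a.e. $\gamma$, both endpoints lie in $\Omega$ and are not ends of rays. Thus every component of $\gamma\cap\Omega$ lies in a ray. In particular, $f=0$ a.e. outside $T$.

The components containing no endpoint of $\gamma$ are whole transit rays, and they contribute to $\lambda$. Let $\mu_0$ be the contribution of the other components to $|p|$.

Let $g^-\le f^-$ and $g^+\le f^+$ be the densities of the initial and terminal points of the curves that meet $\partial\Omega$. Put $c^\pm(z)=\int_a^bg^\pm(\Phi(z,t))h_z(t)\,dt$. For $x\in T$ let $R(x)$ be the ray through $x$, and let $R^+(x)$ be its part beyond $x$. A curve from $x$ to $y$ contributes to $\mu_0$ the measure
$$\mathcal H^1\llcorner R^+(x)-\mathcal H^1\llcorner R^+(y),$$
with the additional term $\mathcal H^1\llcorner R(y)$ if it meets $\partial\Omega$. Integrating in $\Pi$ and using (2.2), we find
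$$\mu_0=\Phi_\#\big(m_z(t)\,dt\,d\mathcal H^{N-1}(z)\big),\qquad m_z=c^+(z)-F_z.$$

A curve that avoids $\partial\Omega$ starts and ends on the same ray. Therefore $F_z(b)=c^+-c^-$ for a.e. $z$, which gives
$$m_z(a)=c^+(z),\qquad m_z(b)=c^-(z).$$
Since $\mu_0\ge0$, the continuous function $m_z$ is nonnegative for a.e. $z$. As $m_z=(M-F_z)+\min m_z$, we obtain
$$\mu_0=\rho\mathcal L^N+\int_Z(\min m_z)\,\mathcal H^1\llcorner R_z\;d\mathcal H^{N-1}(z).\tag{3.2}$$

By the definition of $g^+$, for a.e. $z$ with $c^+(z)>0$ the first end of $R_z$ lies on $\partial\Omega$ and a calibrated curve terminates there. Likewise, for a.e. $z$ with $c^-(z)>0$ the second end lies on $\partial\Omega$ and a calibrated curve starts there. If $\min m_z>0$, both statements hold, and concatenation shows that $R_z$ is a transit ray. At an end lying in $\Omega$ we have $0\le M-F_z\le m_z=0$. ∎

**Proposition 3.3.** *Let $\beta\geq0$. Assume that $1\le q<\infty$ and $\beta>N-1-N/q$, or that $q=\infty$ and $\beta\ge N-1$. Then*
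$$\|(\delta/D)^\beta\rho\|_{L^q}\le c(N,q,\beta)\,D\,\|f\|_{L^q}.\tag{3.3}$$
*In particular, $\beta=0$ is allowed for $q<N'$. At the endpoint,*
$$\mathcal L^N(\{\rho>\alpha\})\le2\big(D\|f\|_{L^{N'}}/\alpha\big)^{N'}\qquad\text{for all }\alpha>0.\tag{3.4}$$

*Proof.* Fix a ray of length $\ell=b-a\le D$ and drop $z$ from the notation. Let $h$ attain its maximum $h_*$ on $[a,b]$ at $t_*$. By symmetry it suffices to consider $a<t\le t_*$. Put $s=(t-a)/\ell$. By concavity, $h$ is nondecreasing on $(a,t_*]$ and $h(t)\ge s^{N-1}h_*$.

Let $q<\infty$ and $G=\int_a^b|f|^qh\,dt$. If the first end lies in $\Omega$, Proposition 3.2 and Hölder's inequality give
$$\rho h\le\int_a^t|f|h\le G^{1/q}(\ell h(t))^{1-1/q},\qquad\text{so}\qquad\rho^qh\le\ell^{q-1}G.$$
If the first end lies on $\partial\Omega$, then $\delta/D\le s$ and
$$\rho h\le\int_a^b|f|h\le B:=G^{1/q}(\ell h_*)^{1-1/q}.$$
It follows that
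$$(\delta/D)^{\beta q}\rho^qh\le\ell^{q-1}G\,s^{\beta q-(N-1)(q-1)}.$$
The exponent of $s$ exceeds $-1$. Integration in $t$ and $z$ proves (3.3). For $q=\infty$, both cases give $s^{N-1}\rho\le\ell\|f\|_{L^\infty}$, and in the first case the factor $s^{N-1}$ can be omitted.

Now let $q=N'$. We claim that the integral of $h$ over $\{\rho>\alpha\}\cap(a,t_*]$ is at most $(\ell/\alpha)^{N'}G$. In the first case this is Chebyshev's inequality. In the second, $s^{N-1}h_*\le h<B/\alpha$ on this set, so the integral is at most
$$\frac B\alpha\,\ell\Big(\frac B{\alpha h_*}\Big)^{1/(N-1)}=(\ell/\alpha)^{N'}G.$$
Adding the other part of the ray and integrating in $z$ gives (3.4). ∎

The next two propositions describe the geometry of paths between boundary points. The first extends to Lipschitz boundaries the familiar fact that planar shortest paths follow common tangents of obstacles.

**Proposition 3.4.** *Let $N=2$.*

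1. *Suppose that $\overline\Omega$ is given by $x_2\ge\varphi(x_1)$ in a coordinate rectangle. Let $\gamma:[-\varepsilon,\varepsilon]\to\overline\Omega$ be a shortest path in this rectangle with $\gamma(0)\in\partial\Omega$. Then $\gamma_1$ is monotone, and $\gamma_1(t)\neq\gamma_1(0)$ for $t\ne0$.*
2. *The domain $\Omega$ has at most countably many bridges. A polygon has finitely many.*

*Proof.* A vertical segment with ends in the epigraph stays in it. So $\gamma$ meets each vertical line in a connected set, and $\gamma_1$ is monotone.

No point of a subarc with non-vertical chord lies strictly below that chord. Otherwise a maximal piece below the chord could be replaced by a segment, which is shorter and lies in the epigraph.

Let $y=\gamma(0)$, and suppose that $\gamma_1(s)=y_1$ for some $s\neq0$. Then $\gamma(s)$ lies directly above $y$. If $\gamma_1(-s)=y_1$ too, then $y$ is an interior point of a vertical segment in the epigraph, which is absurd. Otherwise $y$ lies strictly below the chord $[\gamma(s),\gamma(-s)]$. This proves part 1.

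Now let $\gamma([-\varepsilon,0))$ lie in a bridge contained in the line $L$. For $t>0$, the point $y$ is not below $[\gamma(-\varepsilon),\gamma(t)]$, so $\gamma(t)$ is not above $L$. Hence, near $y$, the complement of $\Omega$ lies on one side of $L$.

Choose disjoint closed rational discs $B_1,B_2$ around the ends of the bridge, so small that $L$ supports both compact sets $K_i=B_i\setminus\Omega$. In coordinates where $B_1\subset\{x_1<0\}$ and $B_2\subset\{x_1>0\}$, write $L$ as $x_2=mx_1+c$. Then $c$ is the maximum or minimum of $x_2-mx_1$ on $K_1$, and also on $K_2$. These extrema are strictly increasing in $m$ for $K_1$ and strictly decreasing for $K_2$. So each pair of discs yields at most four lines, and each line contains at most countably many bridges.

In a polygon, the ends of a bridge are vertices. ∎

By a *polyhedron* in $\mathbb R^3$ we mean a Lipschitz domain whose boundary is a finite simplicial complex. Near a point of an open edge, $\overline\Omega$ is a dihedral wedge. Away from the closed edges it is locally convex.

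A shortest path $\gamma$ meets each closed edge in a point or a subsegment, if at all. The endpoints of these intersections, other than the endpoints of $\gamma$, are the *nodes* of $\gamma$. There are finitely many nodes, and $\gamma$ is straight between them. A shortest path can pass between $\Omega$ and $\partial\Omega$ only at a node or at an endpoint.

Let $V$ be the finite set consisting of the vertices and, for each pair of non-parallel edges, of the points realizing the distance between their lines. A node outside $V$ is called *ordinary*. The equal-angle rule in the next proof is Keller's law of edge diffraction [11], and part 3 is a form of the uniqueness of shortest paths with a given edge sequence [17].

**Proposition 3.5.** *Let $\Omega\subset\mathbb R^3$ be a polyhedron.*

1. *Let $A$ be an $\mathcal H^1$-null subset of the open edges. The points joined by a straight piece of a calibrated curve to a node of that curve in $A$ form a Lebesgue null set.*
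2. *There is a countable family of bi-Lipschitz maps between subsets of edges such that any two consecutive ordinary nodes of a calibrated curve are related by one of these maps.*
3. *The subarcs of calibrated curves that join two nodes in $V$, with only ordinary nodes in between, belong to a finite family depending only on $\Omega$.*

*Proof.* Parametrize an open edge by $e(t)=e(0)+t\tau$ with $|\tau|=1$, and let $\phi=u\circ e$. Let $y=e(t)$ be a node with incoming and outgoing directions $\omega^-$ and $\omega^+$. For small $r>0$ and small $|s|$, the segments from $y\pm r\omega^\pm$ to $e(t+s)$ lie in the wedge. Hence
$$s\,\tau\cdot\omega^+-\frac{s^2}{2r}\le\phi(t+s)-\phi(t)\le s\,\tau\cdot\omega^-+\frac{s^2}{2r},$$
and therefore
$$\phi'(t)=\tau\cdot\omega^-=\tau\cdot\omega^+.\tag{3.5}$$
Neither direction is parallel to $\tau$, since otherwise both would be and $y$ would not be a node. Moreover, $t$ belongs to one of the sets
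$$E_m=\{t:\ |\phi(t+s)-\phi(t)-\phi'(t)s|\le ms^2\text{ for all admissible }s\},\qquad m\in\mathbb N.$$
Adding the inequalities at two points shows that $\phi'$ is $2m$-Lipschitz on $E_m$.

*Part 1.* By (3.5), the points in question have the form
$$e(t)+r\big(\phi'(t)\tau+\sqrt{1-\phi'(t)^2}\;n\big),\qquad e(t)\in A,\quad r\in\mathbb R,\quad n\perp\tau,\quad|n|=1.$$
For $t\in E_m$ with $|\phi'(t)|<1$, this expression is locally Lipschitz in $(t,r,n)$. The parameters range over a null subset of $\mathbb R^2\times S^1$, so the image is null.

*Part 2.* Let $e(t)$ and $\tilde e(s)$ be consecutive ordinary nodes. Their edges are not collinear. Put $y=\tilde e(s)-e(t)$ and $L(t,s)=|y|$. By (3.5) and direct differentiation,
$$\phi'(t)=-L_t,\qquad\tilde\phi'(s)=L_s,\qquad-L^3L_{ts}=(\tau\cdot\tilde\tau)|y|^2-(\tau\cdot y)(\tilde\tau\cdot y).$$

For parallel edges the last expression does not vanish. For non-parallel edges, measure $t$ and $s$ from the points realizing the distance $\eta$ between the two lines. With $c=\tau\cdot\tilde\tau$, the expression becomes
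$$c\eta^2+(1-c^2)st.$$
The nodes are ordinary, so $st\neq0$. Thus $L_{ts}$ can vanish only on a nondegenerate hyperbola, which is a countable union of bi-Lipschitz graphs.

Cover $\{L_{ts}\ne0\}$ by countably many compact rectangles contained in it. On one such rectangle let $|L_{ts}|\ge\varepsilon$, and take two pairs of nodes $(t,s),(t',s')$ in it that belong to $E_m\times\tilde E_m$. Then
$$\varepsilon|s-s'|\le|L_t(t,s)-L_t(t,s')|\le|\phi'(t)-\phi'(t')|+C|t-t'|\le(2m+C)|t-t'|.$$
The equation for $\tilde\phi'$ gives the reverse bound. So these pairs lie on a bi-Lipschitz graph.

*Part 3.* Fix the two points of $V$ and the sequence of intermediate edges. No edge is repeated, so there are finitely many choices. The length of the broken line is a convex function of the positions of its nodes on the edge lines. By (3.5), our subarc is a critical point of this function.

Move the nodes with velocities $y_1,\dots,y_n$ parallel to the edges, and put $y_0=y_{n+1}=0$. The second variation is
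$$\sum_{i=0}^n|(y_{i+1}-y_i)^\perp|^2/\ell_i,$$
where $\ell_i$ is the length of the $i$-th segment and $\perp$ denotes the component normal to it. No segment is parallel to the edge at an adjacent ordinary node. So if the sum vanishes, then successively $y_1=0,\dots,y_n=0$. The critical point is therefore the unique minimizer. ∎

We can now describe the optimal tensors.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^N$ be a bounded connected Lipschitz domain, let $Q$ satisfy (1.2), and let $\rho$ be given by (3.1). Optimal tensors exist, and each has the form (1.3), with $\sigma=\nabla u$ in $\Omega$. Furthermore:*

1. *The function $\rho$ is the same for all optimal tensors and satisfies (3.3) and (3.4). The measure $\nu\llcorner\Omega$ is a superposition of the length measures of bridges.*

2. *Let $N=2$, and let $S_1,S_2,\dots$ be the bridges of $\Omega$. Then*
$$\nu=\vartheta\,\mathcal H^1\llcorner\partial\Omega+\sum_ic_i\,\mathcal H^1\llcorner S_i,$$
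*where the function $\vartheta$ and the constants $c_i$ take values in $[0,\frac12\|f\|_{L^1}]$. Two optimal tensors with the same constants $c_i$ coincide.*

3. *Let $\Omega$ be a polyhedron in $\mathbb R^3$. There are segments $I_1,\dots,I_n$, depending only on $\Omega$, such that*
$$\nu=\vartheta\,\mathcal H^2\llcorner\Sigma+\sum_{i=1}^nc_i\,\mathcal H^1\llcorner I_i.$$
*Here $\vartheta\ge0$ is a function, the $c_i\ge0$ are constants, and $\Sigma$ is a countable union of ruled surfaces with Lipschitz parametrizations.*

*In cases 2 and 3, every optimal tensor has stratified trace, and all optimal tensors have the same absolutely continuous part.*

*Proof.* Existence, formula (1.3) and part 1 follow from Propositions 3.1–3.3. Inside $\Omega$ the curves in (2.1) run along rays, so $\sigma=\nabla u$ there.

*Part 2.* The total mass of $\Pi$ is $\frac12\|f\|_{L^1}$, so (2.1) gives $|p|\le\frac12\|f\|_{L^1}\mathcal H^1$. Together with Propositions 3.2 and 3.4, this proves the formula for $\nu$.

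Let $p_1,p_2$ be optimal fluxes with the same $c_i$, and let $\Pi_1,\Pi_2$ be their decompositions. The fluxes agree in $\Omega$. A rectifiable curve is tangent to $\partial\Omega$ at $\mathcal H^1$-a.e. common point, so
$$p_1-p_2=c\,\tau\,\mathcal H^1\llcorner\partial\Omega,$$
where $\tau$ is the unit tangent. This measure is divergence-free, so the function $c$ is constant on each component $\Gamma$ of $\partial\Omega$.

Suppose that $c\ne0$ on $\Gamma$. Then $(\Pi_1+\Pi_2)(\{\gamma:x\in\gamma\})\ge|c|$ for a.e. $x\in\Gamma$. For small $\varepsilon$, the curves with an endpoint within distance $\varepsilon$ of $\partial\Omega$ have measure less than $|c|$. By Fubini's theorem, a.e. $x\in\Gamma$ is thus the midpoint of a calibrated curve of length $2\varepsilon$ tangent to $\Gamma$ at $x$. At such a point $\partial_\tau u=\pm1$, according to the direction of the curve.

Take a compact boundary arc inside a coordinate rectangle, and decrease $\varepsilon$ so that these curves stay in the rectangle. Let $\Gamma_+$ be the set of points of the arc that are midpoints of calibrated curves of length $2\varepsilon$ with $\gamma_1$ nondecreasing. Define $\Gamma_-$ in the same way with $\gamma_1$ nonincreasing.

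Both sets are closed by the Arzelà–Ascoli theorem, so they cover the arc. They are also disjoint: at a common point, the first half of one curve followed by the second half of the other would contradict Proposition 3.4(1). Hence one of them is the whole arc. It follows that $\partial_\tau u$ is a.e. equal to a single constant $\pm1$ on the closed curve $\Gamma$, which is impossible. So $p_1=p_2$.

*Part 3.* The ends of a transit ray are consecutive nodes of a calibrated curve. If one of them lies in $V$, the ray lies in one of finitely many planes. Otherwise it lies in one of countably many Lipschitz surfaces, by Proposition 3.5(2). So the transit rays fill a Lebesgue null set, and (3.2) reduces to $\mu_0=\rho\mathcal L^3$.

Consequently, $\nu$ is the $\Pi$-integral of $\sum_{j<k}\mathcal H^1\llcorner[z_j,z_{j+1}]$, where $z_1,\dots,z_k$ are the nodes of $\gamma$. The endpoints of $\gamma$ have absolutely continuous laws. By Proposition 3.5(1), the laws of $z_1$ and $z_k$, restricted to the open edges, are absolutely continuous with respect to $\mathcal H^1$.

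Consider a segment $[z_j,z_{j+1}]$. If both $\{z_1,\dots,z_j\}$ and $\{z_{j+1},\dots,z_k\}$ meet $V$, then by Proposition 3.5(3) the segment belongs to a finite family $I_1,\dots,I_n$ depending only on $\Omega$.

Otherwise we may assume, by symmetry, that $z_1,\dots,z_j$ are ordinary. By Proposition 3.5(2), $z_j$ is the image of $z_1$ under one of countably many bi-Lipschitz maps. The node $z_{j+1}$ either lies in $V$ or is the image of $z_j$ under such a map. Split the curves into countably many Borel classes according to these choices.

In each class the segment is $[e(t),y(t)]$, where $e$ parametrizes an edge with direction $\tau$, the map $y$ is Lipschitz, and $t$ has an absolutely continuous law. Extend $y$ to a Lipschitz map on $\mathbb R$. The contribution of the class to $\nu$ is the image of an absolutely continuous measure under
$$\Psi(t,r)=(1-r)e(t)+ry(t),\qquad0\le r\le1.$$
The vector $\partial_t\Psi\times\partial_r\Psi$ is affine in $r$. At $r=0$ it equals $\tau\times(y-e)$, which is nonzero because the segment is not parallel to the edge. So the Jacobian of $\Psi$ is positive a.e. for this measure. By the area formula, the image measure is absolutely continuous with respect to $\mathcal H^2$. Summing over $j$ and over the classes completes the proof. ∎

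**Remark 3.1.** By part 2, the optimal tensors in a polygon form a finite-dimensional convex set. In a planar domain without bridges, such as an annulus or an L-shaped domain, the optimal tensor is unique.

**Remark 3.2.** Parts 2 and 3 do not extend to all measure sources. If $\kappa$ is a Cantor measure, then $e_1\,\mathcal L^1\llcorner(0,1)\otimes\kappa$ is an optimal flux for $(\delta_1-\delta_0)\otimes\kappa$ in a cube.

## 4 Examples

In all examples $f\in C_c^\infty(\Omega)$ and $\Lambda_0$ is arbitrary. By Proposition 3.1 it is enough to discuss optimal fluxes.

The first three examples use a reflection. Let $\Omega$ be symmetric under the reflection $x\mapsto x^*$ in a hyperplane $P$, and let $f$ be odd and nonnegative on one side of $P$. Put $d_P=d(\cdot,P\cap\overline\Omega)$. For $v\in\mathrm{Lip}_1$,
$$\int fv\,dx=\int f^+(x)\big(v(x)-v(x^*)\big)\,dx\le2\int f^+d_P\,dx.$$
So the signed distance $u=\pm d_P$ is a maximizer. For every optimal flux, a.e. curve in (2.1) is therefore a shortest path from its initial point to $P$, followed by a shortest path from $P$ to its terminal point.

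**Example 4.1** (the exponents are sharp). *Let*
$$\Omega=\{x\in(-1,1)^N:\ x_N+|x_1|>|x_2|+\dots+|x_{N-1}|\}.$$
*Let $f$ be odd in $x_1$, with $f^+$ supported in a small ball around $\frac12e_1-\frac14e_N$. Then, for $\beta\ge0$, we have $\delta^\beta\rho\in L^q$ only for the pairs $(q,\beta)$ of Proposition 3.3. In particular, $\rho\notin L^{N'}$.*

*Proof.* The domain is star-shaped with respect to a ball around $\frac12e_N$, so it is Lipschitz. Let $P=\{x_1=0\}$. For $x\in\operatorname{supp}f$ and $y\in P\cap\overline\Omega$ we have $x\cdot y\le0$. Hence $[x,0]$ is the only shortest path from $x$ to $P$, and
$$|p|=\int\mathcal H^1\llcorner[0,x]\;|f(x)|\,dx.$$
The support of this measure meets $\partial\Omega$ only at $0$. It contains no bridge, so $\nu=0$. Near $0$, polar coordinates give $\rho(x)=k(x/|x|)\,|x|^{1-N}$ with $k\not\equiv0$ continuous. Since $\delta(x)$ is comparable to $|x|$ on the support of $\rho$, the claim follows. ∎

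**Example 4.2** (the wires need not be unique). *Let*
$$\Omega=(-5,5)^2\setminus\Big(\{|x_1|+|x_2|\le1\}\cup\big\{x_2\le-4\big||x_1|-2\big|\big\}\Big).$$
*Let $f$ be odd in $x_1$, with $f^+$ supported in a small disc around $(3,-2)$. Then there are infinitely many optimal tensors.*

*Proof.* A path from $x\in\operatorname{supp}f^+$ to $P=\{x_1=0\}$ passes through a point $(2,s)$ with $s\ge0$. Its length is at least
$$|x-(2,s)|+\sqrt{4+(1-s)_+^2},$$
which is strictly increasing in $s\geq0$. The value at $s=0$ is attained by the two broken lines from $x$ through $(2,0)$ to $(0,\pm1)$. Prolong them by reflection. Any division of the heat between the two routes gives an optimal flux. ∎

In the next example one obstacle presses the flux onto a sheet, and a second obstacle flattens part of that sheet onto a Cantor set of wires.

**Example 4.3** (a smooth domain can force a fractal). *For every $N\ge3$ there are a bounded connected $C^\infty$ domain $\Omega\subset\mathbb R^N$ and a balanced $f\in C_c^\infty(\Omega)$ such that no optimal tensor has stratified trace.*

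*Proof. Step 1: a planar obstacle.* Let $O\subset\mathbb R^2$ be the union of the closed unit disc centred at $(0,-1)$ and the half-strip $[-1,1]\times(-\infty,-1]$. Put $G=\mathbb R^2\setminus O$. The shadow $\overline G\cap\{y_1\ge0,\ y_2\le0\}$ is parametrized by
$$X(\theta,r)=(\sin\theta,\cos\theta-1)+r(\cos\theta,-\sin\theta),\qquad0\le\theta\le\pi/2,\quad r\ge0.$$
Set $w=\theta+r$ in the shadow. In the rest of $\overline G$ set $w=y_1$ and $\theta=0$.

Then $w\in C^1(\overline G)$, $\nabla w=(\cos\theta,-\sin\theta)$, and $w$ has the sign of $y_1$. In the interior of the shadow, $\nabla\theta\perp\nabla w$ and $|\nabla\theta|=1/r$.

From an interior point $X(\theta,r)$ of the shadow there is exactly one curve in $\overline G$ along which $w$ decreases at unit rate. It runs straight to $X(\theta,0)$, along the circle to the origin, and then along the negative $y_1$-axis. We call it the *descent*.

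*Step 2: the domain.* Let $K\subset(0,\pi/2)$ be a compact nowhere dense set of positive measure. Choose $g\in C_c^\infty((0,\pi/2))$, strictly increasing on an interval containing $K$, with
$$g'=0\text{ on }K,\qquad|g'|\le\tfrac12,\qquad|g''|\le\tfrac14.$$
Such a $g$ is obtained by integrating a smooth nonnegative function with zero set $K$, cutting off and scaling. Write $\bar x=(x_1,x_2)$ and define
$$\zeta(x)=\big(w(\bar x)-4,\ x_3-g(\theta(\bar x))\big),\qquad\Omega_0=\{x:\ \bar x\in G,\ \zeta(x)\in G,\ w(\zeta(x))<2\}.$$
Let $P=\{x_1=-2\}$, and let $\Omega_1$ be the union of $\Omega_0\cap\{x_1\ge-2\}$ and its mirror image in $P$.

Take $x^0$ such that $\theta(\bar x^0)$ is a density point of $K$ and $\zeta(x^0)=X(\pi/4,1)$. Let $B$ be a small ball around $x^0$. For $x\in\overline B$ define a path $\gamma_x$ in two stages.

- First keep $\theta(\bar x)$ and $x_4,\dots,x_N$ fixed, and let $\zeta$ follow its descent to the origin. On this half-plane $\zeta$ is an isometry.
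- Then keep $x_3,\dots,x_N$ fixed, and let $\bar x$ follow its descent to $(-2,0)$.

The path $\gamma_x$ lies in $\overline{\Omega_1}$, has length $w(\zeta(x))+6$, and ends with the segment
$$I_x=[-2,0]\times\{(0,\,g(\theta(\bar x)),\,x_4,\dots,x_N)\}.$$

These paths and their mirror images form a compact connected set $\Gamma$, near which $\partial\Omega_1$ is smooth. In a bounded symmetric neighbourhood $U$ of $\Gamma$ write $\Omega_1=\{\psi>0\}$, where $\psi$ is smooth, bounded and symmetric, with regular value $0$. Take a smooth symmetric $\chi\ge0$ equal to $0$ near $\Gamma$ and to $1$ near $\partial U$. By Sard's theorem, $\psi/\chi$ has a regular value $c>\sup\psi$ on $\{\chi>0\}$.

Let $\Omega$ be the component of $\{x\in U:\psi>c\chi\}$ whose closure contains $\Gamma$. It is a smooth symmetric subdomain of $\Omega_1$. Take $f$ smooth and odd, with $\{f>0\}=B$.

*Step 3: if $x\in B$ and $\theta(\bar x)\in K$, then $\gamma_x$ is the only shortest path from $x$ to $P$.* On $\overline\Omega\cap\{x_1\ge-2\}$ put
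$$\eta=g'(\theta(\bar x))^2,\qquad v=w(\zeta)-\eta\,w(\zeta)_+.$$
Where $\zeta_1\le0$ we have $v=w(\bar x)-4$ and $|\nabla v|=1$ a.e. In particular, $v=-6$ on $P$.

Where $\zeta_1>0$, the function $v$ is positive and $C^1$ up to the boundary. In this region the first shadow has $r>2$, so $|\nabla\theta|\le\frac12$. The vectors $\nabla w(\bar x)$, $\nabla\theta(\bar x)$ and $e_3$ are orthogonal, and thus
$$|\nabla v|^2=(1-\eta)^2+|\nabla\theta|^2\big((1-\eta)g'\,\partial_2w(\zeta)+2g'g''w(\zeta)\big)^2\le(1-\eta)^2+\eta\le1-\tfrac34\eta.\tag{4.1}$$

Hence $d_P\ge v+6$. If $\theta(\bar x)\in K$, then $v(x)+6$ is the length of $\gamma_x$. So $\gamma_x$ is a shortest path to $P$, and $v$ decreases at unit rate along any other such path $\gamma$.

While $v>0$, inequality (4.1) forces $\eta=0$ along $\gamma$. Then $g(\theta)$ is constant, $v=w(\zeta)$ and $|\dot\zeta|\le|\dot\gamma|=1$. It follows that $\zeta$ follows its descent. The equality $|\dot\zeta|=1$ then forces $\theta$ and $x_4,\dots,x_N$ to be constant. Afterwards $v=w(\bar x)-4$, so $\bar x$ follows its descent and the other coordinates are constant. Thus $\gamma=\gamma_x$.

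*Step 4: conclusion.* By Step 3, every optimal flux satisfies
$$|p|\ge\mu_c:=\int_{\{\theta(\bar x)\in K\}}\mathcal H^1\llcorner I_x\;f^+(x)\,dx\neq0.$$
For $t\in K$ let $P_t=\{x_2=0,\ x_3=g(t)\}$. Then $\mu_c\ll\int_K\mathcal H^{N-2}\llcorner P_t\,dt$. The sets $P_t$ are pairwise disjoint. Their union is $\mathcal H^{N-1}$-null, because $g'=0$ on $K$.

If $|p|$ were stratified, $\mu_c$ would therefore be concentrated on a set of $\sigma$-finite $\mathcal H^{N-2}$ measure. Such a set meets only countably many $P_t$ in positive $\mathcal H^{N-2}$ measure, so it is $\mu_c$-null. This is a contradiction. ∎

**Example 4.4** (polyhedra in higher dimensions). *Let $\Omega_2$ be the planar domain of Example 4.1. For $N\geq4$, let $\Omega=\Omega_2\times\Omega_2\times(0,1)^{N-4}$. There is a balanced $f\in C_c^\infty(\Omega)$ for which some optimal tensor does not have stratified trace. For this $f$, the absolutely continuous part of an optimal tensor is not unique.*

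*Proof.* The domain is star-shaped with respect to a ball, hence Lipschitz. For $\alpha,\alpha'\in I=[\pi/8,\pi/6]$ define
$$c_{\alpha,\alpha'}(t)=\begin{cases}|t|\,(-\cos\alpha,-\sin\alpha),&-1<t\le0,\\ t\,(\cos\alpha',-\sin\alpha'),&0\le t<1.\end{cases}$$
The signed geodesic distance $u_2$ to $\{x_1=0\}$ in $\overline{\Omega_2}$ satisfies $u_2(c_{\alpha,\alpha'}(t))=t$. So the function $u(x,y,z)=(u_2(x)+u_2(y))/\sqrt2$, which belongs to $\mathrm{Lip}_1$, calibrates all the curves
$$[0,1]\ni t\mapsto\big(c_{\alpha,\alpha'}(t-r),\ c_{\beta,\beta'}(t-s),\ z\big).$$

Give $r\in(0.2,0.3)$, $s\in(0.7,0.8)$ and $z\in(0,1)^{N-4}$ smooth compactly supported probability densities. Give each angle the same smooth density, positive exactly in the interior of $I$. Let $r$, $s$, $z$, $\alpha$, $\beta'$ and the pair $(\alpha',\beta)$ be independent. The joint law $\kappa$ of $(\alpha',\beta)$ may be any coupling of its two marginals.

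The initial point of the curve depends only on $(r,\alpha,s,\beta,z)$, and the terminal point only on $(r,\alpha',s,\beta',z)$. Their laws therefore do not depend on $\kappa$. They have densities $f^-,f^+\in C_c^\infty(\Omega)$ with disjoint supports. By Section 2.1, every $\kappa$ yields an optimal flux $p_\kappa$ for the same source $f=f^+-f^-$.

A curve lies in the region $W=\{x_1>0,\ y_1<0\}$ exactly when $r<t<s$. In polar coordinates in the two planes, $|p_\kappa|\llcorner W$ is the product of $\kappa$ with a nonzero measure of bounded density in the other $N-2$ variables. For the product coupling it is absolutely continuous.

For a second coupling, choose two numbers in $[0,1]$ whose successive pairs of ternary digits are independent and uniform on the six pairs $(i,j)$ with $i\ne j$. Each number is uniformly distributed. Let $\kappa$ be the image of their joint law under the quantile function of the angles, applied in both variables. The quantile function is smooth on $(0,1)$ and has a Lipschitz inverse. So $\kappa$ is singular, and $\kappa(B_\varepsilon)\le C\varepsilon^{\log_36}$ for every disc of radius $\varepsilon$.

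It follows that $|p_\kappa|\llcorner W$ is singular with respect to $\mathcal L^N$. Since $\log_36>1$, it also vanishes on all sets of Hausdorff dimension at most $N-1$. Hence $|p_\kappa|$ is not stratified, and its absolutely continuous part differs from that of the first flux. ∎
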